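\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathrm{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Topological Hidden Markov Models at Positive Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The emission function of a topological hidden Markov model is a limit
of ratios of Gaussian ball probabilities as the radius tends to zero.
In infinite dimensions, this limit vanishes on almost every curve that
the model generates. In this article, we ask what is estimated when
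the radius is kept positive and the curves are left unsmoothed. For
every Gaussian measure and every norm, the answer depends on one
function: the logarithm $N(\eps)$ of the ratio of the masses of the
centred balls of radii $2\eps$ and $\eps$. Given $T$ curves and radii
$\eps_T\to0$, maximum likelihood over a Cameron-Martin ball is
consistent if $N(\eps_T/2)=o(T)$ and only if $N(2\eps_T)=o(T)$. The
noise variance, in contrast, is recovered if and only if $N$ is slowly
varying. For Brownian motion in $L^2$, the fitted variance tends to
half of the true one. We also obtain a sharp inequality for randomly
centred balls, which improves a bound of Dereich and Lifshits.
\end{abstract}

\tableofcontents

\section{Introduction}

The Topological Hidden Markov Model (THMM) of \citet{KLH} describes a
sequence of curves by a Markov chain whose states are shifts of a
Gaussian measure $\gamma$. Its emission function is the Onsager-Machlup
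functional, which compares the mass of a small ball around the residual
with that of a ball around the origin and then sends the radius to
zero. The result is positive only if the residual lies in the
Cameron-Martin space. In infinite dimensions that event has probability
zero under the model, so rough curves have to be smoothed first.

Before the limit is taken, there is no such difficulty. A ball of
positive radius around a Brownian path has positive probability in
every state. It is therefore natural to ask whether the THMM can be
fitted to raw curves by \emph{not taking the limit}, and, if so, how
small the radius may be.

We answer this question for an arbitrary Gaussian measure and norm.
Let $V_\eps$ be the centred ball of radius $\eps$, and let
$N(\eps)=\log\{\gamma(V_{2\eps})/\gamma(V_\eps)\}$. This function acts
as the dimension of the model. When it is small compared with the number
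$T$ of curves, maximum likelihood with a shrinking radius recovers the
transition matrix, the state means, and the true emission densities.
When it is large compared with $T$, all fitted means tend to zero and
the Viterbi path divides the curves equally among the states, whatever
the truth. The two regimes are located to within a factor of two in
the radius, with no regularity assumption on $\gamma$ or the norm.

A positive radius also allows different Gaussian measures to be
compared, so one may hope to learn $\gamma$ itself. We show that this
fails already for a scalar multiple of the covariance. The multiple is
recovered as $\eps\to0$ exactly when $N(\eps/2)/N(\eps)\to1$. This holds
in Euclidean space, but not for Brownian or fractional Brownian motion.

The theory in \citet{KLH} concerns the iterates of the Baum-Welch
algorithm on a fixed data set. In their semi-Markov extension,
\citet[Remark~1]{HKH} write down the likelihood at positive radius, but
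only in order to pass to the limit. Defining likelihood through
neighbourhoods is an old idea; see \citet{Scholz}. Consistency theorems
for hidden Markov models, such as those of \citet{Leroux},
\citet{DMOV}, and \citet{AHL}, start from densities. One cannot simply
replace densities by ratios of ball probabilities, because Lebesgue's
differentiation theorem can fail for Gaussian measures
\citep{Preiss,PRT,LDT}. In lossy compression, maximizing the probability
of a ball is known to estimate an optimal reproduction distribution in
place of the source \citep{HK}. For a scalar Gaussian source, the
resulting bias in the variance vanishes with the distortion. Our
criterion says when it does not vanish for curves.

The closest work on the probabilistic side is that of \citet{Dereich}
and \citet{DL} on balls with a random centre $\xi\sim\gamma$. With
$\varphi(\eps)=-\log\gamma(V_\eps)$, the latter authors bound
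$-\E\log\gamma(\xi+V_\eps)$ below by $\varphi(\eps/\sqrt2)$ and,
asymptotically, above by $2\varphi(\eps/2)$. We replace the upper bound
by $\varphi(\eps/\sqrt e)$ at every radius, and $\sqrt e$ cannot be
lowered. This follows from a heat inequality for ball probabilities,
which is our main tool.

Sections~\ref{sec:notation} and~\ref{sec:model} fix the notation and
the model. Section~\ref{sec:algorithm} gives the reestimation step, and
Section~\ref{sec:spaces} spells out the results in familiar spaces. All
theorems are stated and proved in Section~\ref{sec:theory}. The heat
inequality is Theorem~\ref{thm:heat}, the threshold for the radius is
in Theorems~\ref{thm:consistent} and~\ref{thm:fail}, and the variance
is treated in Theorems~\ref{thm:scale} and~\ref{thm:hilbert}.
Section~\ref{sec:future} lists what remains open.

\subsection{Definitions and Notation}\label{sec:notation}

Let $(X,\|\cdot\|)$ be a nonzero separable Banach space with closed
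balls $V_\eps=\{x:\|x\|\le\eps\}$. Let $\gamma$ be a centred Gaussian
measure with full support in $X$, and let $\xi\sim\gamma$. This covers
any centred Radon Gaussian measure on a locally convex space with a
continuous seminorm $q$ that is not almost surely zero. Indeed, one
passes to the completed quotient by $\ker q$ and then to the support,
which amounts to the projection $\pi_q$ of \citet{KLH}.

The Cameron-Martin space $H$ has norm $|\cdot|$ and inner product
$\ip\cdot\cdot$. Its closed balls are compact in $X$. The covariance
operator $R_\gamma$ maps $X^*$ onto a dense subspace of $H$, and
$\ip{R_\gamma l}{h}=l(h)$. For $h\in H$, the law of $h+\xi$ has density
\[
 f_h(x)=\exp\{h^*(x)-|h|^2/2\}
\]
with respect to $\gamma$, where $h^*$ is the measurable linear
functional associated with $h$. We also use that a function which is
$1$-Lipschitz along $H$ has variance at most one and exceeds its mean
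by $u$ with probability at most $e^{-u^2/2}$. These facts, and the
Gaussian Poincar\'e inequality, can be found in \citet{Bogachev}.

\begin{definition}[Small Ball Functions]
For $x\in X$ and $\eps>0$, set
\[
 U_\eps(x)=-\log\gamma(x+V_\eps),\qquad
 \varphi(\eps)=U_\eps(0),\qquad
 N(\eps)=\varphi(\eps)-\varphi(2\eps).
\]
We call $N$ \emph{slowly varying} if $N(\eps/2)/N(\eps)\to1$ as
$\eps\to0$.
\end{definition}

Since $\gamma$ is log-concave \citep{Borell}, $U_\eps(x)$ is jointly
convex in $(x,\eps)$. It is even in $x$, so $U_\eps\ge\varphi(\eps)$. It
is finite, hence continuous in $\eps$, and so jointly continuous by
inclusion of balls. The function $\Phi(t)=\varphi(e^{-t})$ is convex.
In finite dimensions this is the (B)-theorem of \citet{CFM}, and the
general case follows from \eqref{eq:approx} below. Thus $N$ is positive
and nonincreasing.

\subsection{The Model at Positive Radius}\label{sec:model}

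The observations are $O_t=h^0_{s^0_t}+\xi_t$ for $t=1,\dots,T$. The
$\xi_t$ are independent copies of $\xi$. Independently of them, $s^0$ is
a stationary, irreducible, aperiodic Markov chain on $\{1,\dots,p\}$
with transition matrix $A^0$ and stationary law $\pi$. The means
$h^0_1,\dots,h^0_p\in H$ are distinct. We write
$\lambda^0=(\pi,A^0,h^0)$.

A parameter $\lambda=(\eta,A,h)$ consists of an initial law, any
$p\times p$ transition matrix, and $p$ means. The THMM emission function
is the limit of $\gamma(O_t-h_j+V_\eps)/\gamma(V_\eps)$. The denominator
does not involve $\lambda$, so we are free to replace it by one that
will prove more useful:
\[
 r_h(x)=\frac{\gamma(x-h+V_\eps)}{\gamma(x+V_\eps)},\qquad
 L_\lambda=\sum_{s}\eta_{s_1}\prod_{t=2}^Ta_{s_{t-1}s_t}
 \prod_{t=1}^Tr_{h_{s_t}}(O_t).
\]
These make sense for all means in $X$. The true density $L^0$ of the
observations with respect to $\gamma^{\otimes T}$ is the same sum at
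$\lambda^0$ with $f$ in place of $r$.

For $K>0$, let $\Lambda_K$ be the set of parameters with $|h_j|\le K$
for all $j$. By compactness, $L_\lambda$ attains its maximum on
$\Lambda_K$. Let $\hat\lambda$ be any measurable choice of maximizer at
radius $\eps=\eps_T$.

\begin{definition}[Consistency]
Let $d(\lambda)$ be the minimum, over relabellings of the states, of
\[
 \max_{i,j}|a_{ij}-a^0_{ij}|+\max_j\|h_j-h_j^0\|
 +\max_j\|r_{h_j}-f_{h^0_j}\|_{L^1(\gamma)} .
\]
The fit is \emph{consistent} at $\lambda^0$ if $d(\hat\lambda)\to0$ in
probability.
\end{definition}

The last term asks that the fitted emissions converge in total
variation to the true Gaussian measures. Our negative results will show
that the middle term alone fails to converge.

\section{Baum-Welch at Positive Radius}\label{sec:algorithm}

The forward, backward, and Viterbi recursions are unchanged, with
emissions $r_{h_j}(O_t)$. Only the reestimation of the means is new.
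Let $g_\eps(x)$ be the barycentre of $\gamma$ conditioned on $x+V_\eps$.
By Lemma~\ref{lem:basic}, it lies in $H$ and within distance $\eps$ of
$x$. With forward and backward probabilities $\alpha_t$ and $\beta_t$,
we replace $h_j$ by the projection onto $\{|h|\le K\}$ of
\[
 \frac{\sum_t\alpha_t(j)\beta_t(j)\{h_j+g_\eps(O_t-h_j)\}}
      {\sum_t\alpha_t(j)\beta_t(j)} .
\]
By \eqref{eq:taylor}, this minimizes a quadratic majorant of
$h\mapsto\sum_t\alpha_t(j)\beta_t(j)U_\eps(O_t-h)$ that is exact at
$h_j$. The usual argument \citep[Section~4.1]{KLH} then shows that the
likelihood does not decrease. Thus the new mean is again a weighted
average of smoothed curves, but the model now supplies its own smoother.

\section{Spaces of Interest}\label{sec:spaces}

In this section, $\eps_T\to0$ and consistency means consistency at
every true parameter in $\Lambda_K$. We write $v_\eps$ for the ratio of
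the fitted noise variance to the true one in the large sample limit, as
defined in Section~\ref{sec:scale}.

\subsection{Euclidean Space and Very Smooth Noise}

In $\real^n$, $N(\eps)\to n\log2$. Every sequence of radii gives a
consistent fit, and $v_\eps\to1$. In a Hilbert space with covariance
eigenvalues $e^{-ck}$, $\varphi(\eps)$ is asymptotic to a multiple of
$\log^2(1/\eps)$ \citep{DLL}. By convexity of $\Phi$, $N(\eps)$ is then
asymptotic to a multiple of $\log(1/\eps)$. The fit is consistent if
and only if $\eps_T=e^{-o(T)}$, and again $v_\eps\to1$.

\subsection{Wiener Space}

For Wiener measure with the supremum norm or the $L^2$ norm,
$\varphi(\eps)\sim c\eps^{-2}$. The fit is consistent if and only if
$\eps_T\sqrt T\to\infty$. In both norms $\limsup v_\eps<1$, and in $L^2$
we have $v_\eps\to1/2$.

For the supremum norm, \citet[Theorem~6.1]{DL} show that
$\eps^2U_\eps(\xi)$ tends almost surely to a constant $\mathcal K$, and
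they place it between $2c$ and $8c$. Theorem~\ref{thm:heat} and Fatou's
lemma give $\mathcal K\le ec$.

\subsection{Fractional Brownian Motion}

With Hurst parameter $\nu\in(0,1)$, we have
$\varphi(\eps)\sim c\eps^{-1/\nu}$ in the supremum norm \citep{LiLinde}
and in $L^2$ \citep{Bronski}. The fit is consistent if and only if
$\eps_TT^\nu\to\infty$, and $\limsup v_\eps<1$. In $L^2$, the
eigenvalues are asymptotic to a multiple of $k^{-2\nu-1}$
\citep{Bronski}, so $v_\eps\to2\nu/(2\nu+1)$.

\section{Theoretical Guarantees}\label{sec:theory}

\subsection{Balls with Rough Centres}

We drop the subscript from $U_\eps$ and $g_\eps$ when the radius is
clear. The first lemma collects standard consequences of log-concavity
and the Cameron-Martin formula.

\begin{lemma}\label{lem:basic}
The function $U$ is smooth along $H$. Its gradient is $g(x)\in H$, which
satisfies $\|g(x)-x\|\le\eps$, and its Hessian $B(x)$ satisfies
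$0\le B(x)\le I$. For $x\in X$ and $k\in H$,
\begin{gather}
 0\le U(x+k)-U(x)-\ip{g(x)}k\le|k|^2/2,\label{eq:taylor}\\
 |g(x+k)-g(x)|^2\le\ip{g(x+k)-g(x)}k,\label{eq:coco}\\
 |g(x)|^2\le2\{U(x)-\varphi(\eps)\}.\label{eq:grad}
\end{gather}
For $h,k\in H$, we have $\E\ip{g(\xi)}h^2\le|h|^2$ and
\begin{equation}\label{eq:linear}
 \E\bigl|\ip{g_\eps(\xi+k)}h-h^*(\xi+k)\bigr|\to0
 \quad\text{as }\eps\to0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $Y$ have law $\gamma$ conditioned on $x+V_\eps$. The Cameron-Martin
formula gives
\begin{equation}\label{eq:CM}
 U(x)-U(x-h)=\log r_h(x)=\log\E e^{h^*(Y)}-|h|^2/2 .
\end{equation}
This is smooth in $h\in H$, as $Y$ has a bounded density with respect
to $\gamma$. The gradient of $U$ represents $h\mapsto\E h^*(Y)$. Taking
$h=R_\gamma l$ identifies it with $\E Y\in x+V_\eps$. The Hessian is $I$
minus a covariance operator, and it is nonnegative by convexity.
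Integrating along a segment gives \eqref{eq:taylor} and \eqref{eq:coco}.
Taking $k=-g(x)$ in \eqref{eq:taylor} gives \eqref{eq:grad}.

The function $\ip{g(\cdot)}h$ is odd and $|h|$-Lipschitz along $H$,
which bounds its second moment. For $h=R_\gamma l$, it differs from
$h^*=l$ by at most $\eps\|l\|$. By density, it tends to $h^*$ in
$L^2(\gamma)$ for every $h\in H$. Since $f_k\in L^2(\gamma)$,
\eqref{eq:linear} follows.
\end{proof}

If $x\notin H$, then $|g_\eps(x)|\to\infty$, because $g_\eps(x)\to x$
in $X$ and balls of $H$ are closed in $X$. So \eqref{eq:grad} confirms
that $\gamma(x+V_\eps)/\gamma(V_\eps)\to0$ at every such $x$.

Some calculations will be done in finite dimensions. Let $H_n$ be the
span of the first $n$ vectors of an orthonormal basis $(u_i)$ of $H$.
Then $\xi^{(n)}=\sum_{i\le n}u_i^*(\xi)u_i$ tends to $\xi$ almost
surely. Define $U^{(n)}$ on $H_n$ from the law of $\xi^{(n)}$. Spheres
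are $\gamma$-null by continuity of $U$, so
\begin{equation}\label{eq:approx}
 U^{(n)}_{\eps_n}(x_n)\to U_\eps(x)\quad\text{whenever }
 H_n\ni x_n\to x\text{ and }\eps_n\to\eps>0 .
\end{equation}
When $X=H=\real^n$, a change of variables shows that the derivative of
$\log\gamma(w(x+V_\eps))$ at $w=1$ is $n-\E|Y|^2=\tr B-|g|^2$. That is,
\begin{equation}\label{eq:dilate}
 \ip{x}{g}+\eps\,\partial_\eps U=|g|^2-\tr B .
\end{equation}
Every term grows at most quadratically in $x$, which justifies the
differentiation of expectations below.

\begin{theorem}\label{thm:heat}
For all $y\in X$ and $\eps,\sigma>0$,
\[
 \E\,U_\eps(y+\sigma\xi)\le U_{\eps\exp(-\sigma^2/2)}(y).
\]
In particular, $\E U_\eps(\xi)\le\varphi(\eps/\sqrt e)$. The constant
$\sqrt e$ is the smallest one valid for all $\gamma$ and $\eps$.
\end{theorem}

\begin{proof}
In finite dimensions, $g(0)=0$ and \eqref{eq:coco} give
$|g(x)|^2\le\ip{x}{g(x)}$. By \eqref{eq:dilate},
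\[
 \tr B+\eps\,\partial_\eps U\le0 .
\]
In other words, $U$ is a supersolution of the heat equation with time
$\log(1/\eps)$. For any $\eps_0>0$, the derivative of
$u\mapsto\E U_{\eps_0\exp(u/2)}(y+\sqrt u\,\xi)$ is half the expectation
of the left side, so this function is nonincreasing. Comparing $u=0$
with $u=\sigma^2$ proves the inequality. It extends to $X$ by
\eqref{eq:approx} and Fatou's lemma. Lastly, in $\real^n$ we have
$\E U_\eps(\xi)-\varphi(\eps)\to n/2$ and
$\varphi(\eps/c)-\varphi(\eps)\to n\log c$ as $\eps\to0$.
\end{proof}

Next we show that $N$ measures the Cameron-Martin energy needed to
follow the noise to within $\eps$.

\begin{lemma}\label{lem:energy}
If $\tilde g$ is a random element of $H$ with $\|\xi-\tilde g\|\le\eps$,
then for all $b,m>0$,
\begin{equation}\label{eq:energy}
 \frac{b^2}2\,\E|\tilde g|^2\ge
 \varphi\Bigl(\frac{(m+b)\eps}{\sqrt{1+b^2}}\Bigr)-\varphi(m\eps).
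\end{equation}
Furthermore, $N(2\eps)/8\le\E|g_\eps(\xi)|^2\le2N(\eps/2)$.
\end{lemma}

\begin{proof}
Let $\xi'\sim\gamma$ be independent of $(\xi,\tilde g)$. By
\eqref{eq:taylor} at $x=0$ and Jensen's inequality,
\[
 \mathrm P\{\|\xi'+b\xi\|\le(m+b)\eps\}
 \ge\mathrm P\{\|\xi'+b\tilde g\|\le m\eps\}
 \ge\exp\{-\varphi(m\eps)-b^2\E|\tilde g|^2/2\}.
\]
Since $\xi'+b\xi$ has the law of $\sqrt{1+b^2}\,\xi$, this is
\eqref{eq:energy}. The choice $b=m=4$ gives the lower bound for
$g_\eps(\xi)$. The upper bound follows from \eqref{eq:grad} and
Theorem~\ref{thm:heat}.
\end{proof}

The last lemma of this section explains our choice of denominator: it
turns the emission functions into subprobability densities. We write
$\pm c$ for a quantity of absolute value at most $c$.

\begin{lemma}\label{lem:subdensity}
For every $h\in X$, $M(h):=\int r_h\,d\gamma\le1$. For $l\in X^*$ and
$k=R_\gamma l$,
\begin{gather}
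 r_h(x+k)=r_h(x)\exp\{l(h)\pm2\eps\|l\|\},\label{eq:shift}\\
 \int e^{l}r_h\,d\gamma
 =M(h)\exp\{l(h)+|k|^2/2\pm2\eps\|l\|\}.\label{eq:laplace}
\end{gather}
\end{lemma}

\begin{proof}
In $\real^n$,
\[
 M(h)=(2\pi)^{-n/2}\int e^{U(x)-|x|^2/2}\,e^{-U(x-h)}\,dx .
\]
As $0\le B\le I$, this is a convolution of two even log-concave
functions. The Pr\'ekopa-Leindler inequality gives
$M(h)=\sqrt{M(h)M(-h)}\le M(0)=1$. The general case follows from
\eqref{eq:approx} and Fatou's lemma.

By the Cameron-Martin formula,
$U(x+k)=U(x)+l(x)+|k|^2/2\pm\eps\|l\|$. Using this at $x$ and at $x-h$
gives \eqref{eq:shift}. Integrating \eqref{eq:shift} and applying the
Cameron-Martin formula again gives \eqref{eq:laplace}.
\end{proof}

\subsection{Limits for Model Parameters}

Our plan is to show that the likelihood hardly changes when a small
multiple of $\xi$ is added to each mean. Its maximum can then be bounded
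by its average under a Gaussian prior. Comparing a shifted Gaussian
with a centred one in this way is familiar from \citet{KuelbsLi} and
from PAC-Bayesian bounds \citep{Catoni}. Averaging the square root of
the likelihood is an idea of \citet{WH}. Theorem~\ref{thm:heat} and
Lemma~\ref{lem:subdensity} make these methods available for an
arbitrary norm.

\begin{lemma}\label{lem:stable}
For $0<\sigma\le1/2$ and $K>0$, there is a measurable function $W\ge0$
such that
\[
 \E|U(x+k+\sigma\xi)-U(x+k)|\le W(x)
 \quad\text{for all }x\in X,\ |k|\le2K,
\]
and $\E W(\xi)\le12(z+\sqrt z)$, where $z=\sigma^2\{K^2+N(\eps/2)\}$.
\end{lemma}

\begin{proof}
Put $y=x+k$, $D=U(y+\sigma\xi)-U(y)$, and $\eps'=5\eps/6$. The
continuous convex function $U$ has a subgradient $l\in X^*$ at $y$, and
necessarily $R_\gamma l=g(y)$. Thus $D\ge\sigma l(\xi)$, where $l(\xi)$
is centred normal with variance $|g(y)|^2$. Hence
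\[
 \E|D|=\E D+2\E D_-\le\E D+\sigma|g(y)|\le\E D+\sigma|g(x)|+2\sigma K.
\]
Since $\eps'\le\eps e^{-\sigma^2/2}$, Theorem~\ref{thm:heat} and
convexity in the radius give
\[
 \E D\le6(1-e^{-\sigma^2/2})\{U_{\eps'}(y)-U_\eps(y)\}
 \le3\sigma^2\{U_{\eps'}(y)-\varphi(\eps)\}.
\]
By \eqref{eq:taylor} and \eqref{eq:grad} at radius $\eps'$,
$U_{\eps'}(y)\le2U_{\eps'}(x)-\varphi(\eps)+|k|^2$. We may therefore take
\[
 W(x)=6\sigma^2\{U_{\eps'}(x)-\varphi(\eps)\}+12\sigma^2K^2
 +\sigma|g(x)|+2\sigma K .
\]
As $\eps'/\sqrt e>\eps/2$, Theorem~\ref{thm:heat} bounds the mean of the
term in braces by $N(\eps/2)$. Lemma~\ref{lem:energy} bounds
$\E|g(\xi)|$.
\end{proof}

Add a point $\dagger$ to $X$ and set
$\nu_h=r_h\gamma+(1-M(h))\delta_\dagger$. By
Lemma~\ref{lem:subdensity}, this is a probability measure. Let
$Q_\lambda$ be the law of the hidden Markov model with emission laws
$\nu_{h_j}$. Its restriction to $X^T$ has density $L_\lambda$. With
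$P_2$ the true law of $(O_1,O_2)$, define
\[
 \Delta(\lambda)=\min_\omega\Bigl\|P_2-\sum_{i,j}\omega_ia_{ij}\,
 \nu_{h_i}\otimes\nu_{h_j}\Bigr\|_1 .
\]
Here $\omega$ ranges over probability vectors, and the norm is that of
$L^1((\gamma+\delta_\dagger)^{\otimes2})$.

\begin{lemma}\label{lem:identify}
For every $\zeta>0$, there is a $\delta_0>0$ with the following
property. If $\lambda$ and $\lambda'$ have means in $X$ and
\[
 \eps,\qquad\Delta(\lambda'),\qquad\max_{i,j}|a_{ij}-a'_{ij}|,\qquad
 \max_j\|\log r_{h_j}-\log r_{h'_j}\|_{L^1(\gamma)}
\]
are all at most $\delta_0$, then $d(\lambda)<\zeta$.
\end{lemma}

\begin{proof}
Take a sequence along which the four quantities tend to zero. It is
enough to show that $d(\lambda)\to0$ along a subsequence. Choose
$l\in X^*$ of unit variance such that the $l(h^0_j)$ are distinct. We may
assume that $a'_{ij}$, the minimizing weights, $M(h'_j)$, and $l(h'_j)$
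converge to $\bar a_{ij}$, $\omega_i$, $M_j$, and
$c_j\in[-\infty,\infty]$, respectively.

Apply \eqref{eq:laplace} to the multiples of $l$. It shows that the law
of $l(x-h'_j)$ under $r_{h'_j}\gamma/M(h'_j)$ tends to the standard
normal law. Taking vague limits on $\real^2$, we get
\[
 \sum_{c_i,c_j\text{ finite}}\omega_i\bar a_{ij}M_iM_j\,
 \mathcal N\bigl((c_i,c_j),I\bigr)
 =\sum_{i,j}\pi_ia^0_{ij}\,\mathcal N\bigl((l(h^0_i),l(h^0_j)),I\bigr).
\]
A normal location mixture determines its mixing measure, and the first
marginal of the mixing measure on the right has $p$ atoms. After
relabelling, therefore, $c_j=l(h^0_j)$ and
$\omega_i\bar a_{ij}M_iM_j=\pi_ia^0_{ij}$. Now $M_j\le1$, and both
$(\omega_i\bar a_{ij})$ and $(\pi_ia^0_{ij})$ sum to one, so these two
arrays agree. Hence $\omega=\pi$ and $A\to A^0$.

Taking first marginals in the definition of $\Delta$ gives
$\sum_j\pi_j(r_{h'_j}-f_{h^0_j})\to0$ in $L^1(\gamma)$. Convergence to
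zero in $\gamma$-probability is preserved under translation by a
bounded sequence in $H$, because the corresponding densities are
bounded in $L^2(\gamma)$. Translating by $mR_\gamma l$ and using
\eqref{eq:shift}, we obtain
\[
 \sum_j\pi_je^{mc_j}(r_{h'_j}-f_{h^0_j})\to0
 \quad\text{in probability},\qquad m=0,\dots,p-1 .
\]
The Vandermonde matrix $(e^{mc_j})$ is invertible, so
$r_{h'_j}\to f_{h^0_j}$ in probability for each $j$. The same then holds
for $r_{h_j}$. Since $M(h_j)\le1$, dominated convergence gives
\[
 \int|r_{h_j}-f_{h^0_j}|\,d\gamma
 \le2\int(f_{h^0_j}-r_{h_j})_+\,d\gamma\to0 .
\]
Finally, choose unit vectors $l'\in X^*$ with
$l'(h_j-h^0_j)=\|h_j-h^0_j\|$. By \eqref{eq:shift}, translation by
$R_\gamma l'$ changes $\log(r_{h_j}/f_{h^0_j})$ by
$\|h_j-h^0_j\|\pm2\eps$. This function and its translate both tend to
zero in probability, so $\|h_j-h^0_j\|\to0$.
\end{proof}

\begin{theorem}\label{thm:consistent}
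If $\eps_T\to0$ and $N(\eps_T/2)=o(T)$, then the fit is consistent at
every true parameter in $\Lambda_K$. If moreover $K=K_T\to\infty$ with
$K_T^2\{K_T^2+N(\eps_T/2)\}=o(T)$, then it is consistent at every true
parameter.
\end{theorem}

\begin{proof}
In both cases we can choose $\sigma=\sigma_T\to0$ such that
\[
 K^2/\sigma^2=o(T)\quad\text{and}\quad\sigma^2\{K^2+N(\eps_T/2)\}\to0 .
\]
Let $\Pi$ be the law under which $\eta$ and the rows of $A$ are uniform
on the simplex and each mean is distributed as $\sigma\xi$, all
independently. Fix $\zeta>0$, take $\delta_0$ from
Lemma~\ref{lem:identify}, and set
\[
 J=\int_{\{\Delta>\delta_0\}}\sqrt{L_\lambda/L^0}\;\Pi(d\lambda).
\]

We first show that $J$ is exponentially small. Fix $\lambda$ with
$\Delta(\lambda)>\delta_0$. By the Hahn-Banach theorem, there is a
function $\psi$ with $|\psi|\le1$ and
\[
 \sum_ja_{ij}\int\psi\,d(\nu_{h_i}\otimes\nu_{h_j})
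 \le\int\psi\,dP_2-\delta_0\quad\text{for every }i .
\]
Let $F$ be the event that the average of $\psi(O_{2m-1},O_{2m})$ over
$m\le T/2$ exceeds $\int\psi\,dP_2-\delta_0/2$. In either model, these
terms become bounded martingale differences once their conditional
means given the state at time $2m-1$ are subtracted. The
Azuma-Hoeffding inequality thus makes $Q_\lambda(F)$ exponentially
small. Under the true law, the state frequencies at odd times
concentrate exponentially around $\pi$, so $\mathrm P(F^c)$ is
exponentially small as well. By the Cauchy-Schwarz inequality on $F$ and
on $F^c$,
\[
 \E\sqrt{L_\lambda/L^0}\le\sqrt{Q_\lambda(F)}+\sqrt{\mathrm P(F^c)}
 \le Ce^{-2cT},
\]
where $C,c>0$ depend only on $A^0$ and $\delta_0$. Hence $J\le e^{-cT}$
with probability tending to one.

Next, fix $0<\delta<\min(\delta_0,1/2,c/4)$. By \eqref{eq:CM} and
Jensen's inequality, $\log r_h(x)\ge\ip{g(x)}h-|h|^2/2$. Therefore
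\[
 \log(L_{\lambda^0}/L^0)\ge
 -\sum_t\max_j\bigl|\ip{g(O_t)}{h^0_j}-(h^0_j)^*(O_t)\bigr| .
\]
By \eqref{eq:linear} and Lemma~\ref{lem:stable}, with probability
tending to one,
\begin{equation}\label{eq:good}
 L_{\hat\lambda}\ge L_{\lambda^0}\ge e^{-\delta T}L^0
 \quad\text{and}\quad
 \E W(\xi)+\frac1T\sum_tW(\xi_t)\le\frac{\delta}{2p}.
\end{equation}

Fix data satisfying \eqref{eq:good}. For $h'\in X^p$, put
$D(x)=\sum_j|U(x-h'_j)-U(x-\hat h_j)|$, and let $S$ be the set of $h'$
for which
\[
 \int D\,d\gamma+\frac1T\sum_tD(O_t)\le\delta .
\]
Let $Z\sim\gamma^{\otimes p}$. Since $|O_t-\hat h_j-\xi_t|\le2K$,
Lemma~\ref{lem:stable} and Markov's inequality give
$\mathrm P(\hat h+\sigma Z\in S)\ge1/2$. The Cameron-Martin formula and
the Cauchy-Schwarz inequality then give
\[
 \mathrm P(\sigma Z\in S)\ge\tfrac14\exp(-pK^2/\sigma^2)=e^{-o(T)} .
\]
The pairs $(\eta',A')$ that are entrywise at least
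$(1-\delta)(\hat\eta,\hat A)$ have prior mass $\delta^{p^2-1}$, and their
entries are within $\delta$ of those of $(\hat\eta,\hat A)$. If
$\lambda'$ consists of such a pair and some $h'\in S$, then comparing
the likelihoods path by path gives
\[
 L_{\lambda'}\ge(1-\delta)^Te^{-\delta T}L_{\hat\lambda}
 \ge e^{-4\delta T}L^0 .
\]
If $d(\hat\lambda)\ge\zeta$, then Lemma~\ref{lem:identify} puts every
such $\lambda'$ in $\{\Delta>\delta_0\}$, and so
$J\ge e^{-2\delta T-o(T)}$. For large $T$ this contradicts
$J\le e^{-cT}$.
\end{proof}

\subsection{Radii That Are Too Small}

We now prove the converse. The mechanism is that, for small radii, the
average of the $g(\xi_t)$ does not vanish in $H$, and the fitted means
follow it.

\begin{theorem}\label{thm:fail}
Fix $K$ and let $\eps_T\to0$.
\begin{enumerate}
\item[(a)] Suppose $N(2\eps_T)/T\to\infty$. For every true parameter in
$\Lambda_K$ and every $j$, we have $\|\hat h_j\|\to0$, and the fraction
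of time that the fitted Viterbi path spends in state $j$ tends to $1/p$.
Both limits are in probability.
\item[(b)] Suppose $\limsup N(2\eps_T)/T>0$. There is a $K'\in(0,K)$
such that, whenever $K'<|h^0_j|\le K$ for all $j$, the fitted means do
not converge in probability to the true means in $X$, under any
relabelling.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $g_t=g(\xi_t)$ and $\mu=\E|g_t|^2$, so that $\mu\ge N(2\eps_T)/8$.
For a unit vector $z\in\real^T$, the variable $|\sum_tz_tg_t|$ has
second moment $\mu$ and is $1$-Lipschitz along $H^T$ as a function of
$(\xi_t)$. It therefore equals $\sqrt\mu+O_P(1)$. Gaussian concentration
and a $\delta$-net of the sphere with at most $(3/\delta)^T$ points show
that, for each $\delta\in(0,1)$,
\begin{equation}\label{eq:gram}
 \sup_{z}\Bigl|\sum_tz_tg_t\Bigr|
 \le\frac{\sqrt\mu+C_\delta\sqrt T}{1-\delta}
\end{equation}
with probability tending to one, the supremum being over unit vectors.

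For (a), we use only that $\mu/T\to\infty$. By \eqref{eq:taylor},
\[
 -U(O_t-h_j)=\ip{g_t}{h_j}-U(\xi_t)-\ip{g_t}{h^0_{s^0_t}}\pm2K^2 .
\]
The two middle terms do not depend on $\lambda$ or $j$, so we remove
them, together with the denominators, from the log-likelihood. Consider
the chain that cycles deterministically through the states. Let each
$h_j$ have length $K$ and point along the sum of the $g_t$ assigned to
state $j$. Its log-likelihood is $(1+o_P(1))K\sqrt{pT\mu}$.

Let the Viterbi path of $\hat\lambda$ visit state $j$ exactly $n_j$
times, and let $S_j$ be the sum of the $g_t$ over those times. This path
carries at least the fraction $p^{-T}$ of the likelihood, and
$T=o(\sqrt{T\mu})$. Maximality and \eqref{eq:gram} give
\[
 (1-o_P(1))K\sqrt{pT\mu}\le\sum_j\ip{S_j}{\hat h_j}
 \le K\sum_j|S_j|\le(1+o_P(1))K\sum_j\sqrt{n_j\mu}.
\]
As $\sum_jn_j=T$, this forces $n_j/T\to1/p$. It also forces the last two
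inequalities to be asymptotically tight for each $j$, so that
$|\hat h_j-KS_j/\sqrt{n_j\mu}|\to0$. But
$\|S_j\|\le\sum_t(\|\xi_t\|+\eps_T)=O_P(T)$, and $H$ embeds continuously
in $X$. Hence $\|\hat h_j\|\to0$.

For (b), pass to a subsequence with $\mu/T\to c^2\in(0,\infty]$. If
$c=\infty$, the preceding argument applies. Otherwise, let
$\theta\in(0,1/2)$ be small, put $K'=K\sqrt{1-\theta^2/16}$, and suppose
that $\hat h_j\to h^0_j$ in $X$ in probability. The $\hat h_j$ are
bounded in $H$, so $\ip{\hat h_j}{h^0_j}\to|h^0_j|^2$. Thus
$|\hat h_j-h^0_j|\le\theta K/4$ with probability tending to one, and we
work on this event.

The average $\bar g=T^{-1}\sum_tg_t$ satisfies $|\bar g|\to c$ and
$\ip{\bar g}{h^0_j}\to0$ in probability. Let $u$ be the unit vector along
the component of $\bar g$ orthogonal to all the $h^0_j$. Then
$\ip{\bar g}u\to c$. We add $k_j=\theta Ku-\theta^2\hat h_j$ to
$\hat h_j$. The new parameter is in $\Lambda_K$, because
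\[
 |\hat h_j+k_j|^2\le K^2\{(1-\theta^2)^2+\theta^2+\theta^2/2\}\le K^2 .
\]
For fixed $k\in H$, \eqref{eq:coco} and \eqref{eq:linear} give
\[
 \E|g(\xi+k)-g(\xi)-k|^2\le|k|^2-\E\ip{g(\xi+k)}k\to0 .
\]
Hence there are variables $e_t\ge0$, whose average tends to zero in
probability, such that for all $j$,
\[
 |g(O_t-\hat h_j)-g_t-(h^0_{s^0_t}-h^0_j)|\le\theta K/4+e_t .
\]
Since $|k_j|\le2\theta K$, \eqref{eq:taylor} shows that the log-emission
of every state at time $t$ increases by at least
\[
 \theta K\ip{g_t}u-\theta^2\sum_i|\ip{g_t}{\hat h_i}|
 -5\theta^2K^2-2\theta Ke_t .
\]
By \eqref{eq:gram}, the average of this over $t$ is at least
$\theta Kc-C\theta^2-o_P(1)$, where $C$ depends only on $c$, $p$, and
$K$. Choosing $\theta<Kc/C$ contradicts the maximality of $\hat\lambda$.
\end{proof}

Theorems~\ref{thm:consistent} and~\ref{thm:fail} combine to give an
exact criterion whenever $N$ is doubling.

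\begin{corollary}
Suppose $N(\eps/2)=O(N(\eps))$ as $\eps\to0$, and let $\eps_T\to0$. The
fit is consistent at every true parameter in $\Lambda_K$ if and only if
$N(\eps_T)=o(T)$.
\end{corollary}

\subsection{Limits for the Noise Variance}\label{sec:scale}

Let $\gamma_v$ be the law of $\sqrt v\,\xi$, and suppose that $v$ is
also to be fitted. We consider the most favourable case, in which the
states and means are known. The likelihood is then
$\prod_t\gamma_v(\xi_t+V_\eps)$, and the true value is $v=1$. With
$w=v^{-1/2}$, the negative log-likelihood per curve converges to
\[
 G_\eps(w)=\E\,U_{w\eps}(w\xi).
\]
This is convex in $w$ and finite by Theorem~\ref{thm:heat}. By Fatou's
lemma it tends to infinity as $w\to0$ and as $w\to\infty$. We define
$v_\eps=w^{-2}$, where $w$ is any minimizer of $G_\eps$. By convexity,
the maximum likelihood estimates approach the set of these values
almost surely as $T\to\infty$.

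\begin{lemma}\label{lem:stationary}
Let $w$ minimize $G_\eps$, and put $\bar\eps=w\eps$. Then $w\ge1$, and
there is a $\mu>0$ such that
\begin{align}
 \varphi(c\bar\eps)-\varphi(\bar\eps)&\ge\mu(1-cw^2)
 \quad\text{for all }c>0,\label{eq:lowerline}\\
 \varphi(\bar\eps/\sqrt2)-\varphi(\bar\eps)
 &\le\mu\bigl(w^2-1+\tfrac12\log2\bigr).\label{eq:upperline}
\end{align}
\end{lemma}

\begin{proof}
We first work in finite dimensions with an arbitrary $w>0$. Let
$x=w\xi$, and evaluate $U$, $g$, and $B$ at the centre $x$ and the radius
$\bar\eps$. Put $G=G_\eps(w)$, $\mu=\E|g|^2$, and $\tau=\E\tr B$.
Gaussian integration by parts gives $\E\ip xg=w^2\tau$. By
\eqref{eq:dilate},
\[
 wG_\eps'(w)=\mu-\tau,\qquad
 -\bar\eps\,\E\,\partial_\eps U=w^2\tau+\tau-\mu .
\]
We claim that, for $c>0$ and $0<\theta<1$,
\begin{align}
 G&\ge\varphi(\bar\eps)+\mu/2,\label{eq:a}\\
 \varphi(c\bar\eps)&\ge G+\mu/2-cw^2\tau-(c-1)(\tau-\mu),\label{eq:b}\\
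 \varphi\Bigl(\frac{\bar\eps}{\sqrt{1+w^2}}\Bigr)
 &\le G-\theta(\mu+\tau)+\frac{\theta^2}2(1+w^{-2})\mu
 -\tau\log(1-\theta).\label{eq:c}
\end{align}
Inequality \eqref{eq:a} is the expectation of \eqref{eq:grad}. For
\eqref{eq:b}, use \eqref{eq:taylor} at the origin and then joint
convexity:
\[
 \varphi(c\bar\eps)+|g|^2/2\ge U_{c\bar\eps}(g)
 \ge U+\ip g{g-x}+(c-1)\bar\eps\,\partial_\eps U .
\]
Taking expectations gives \eqref{eq:b}. The left side of \eqref{eq:c} is
$-\log\E e^{-U(x)}$. The map $x\mapsto x-\theta g(x)$ is a
diffeomorphism, so
\[
 \E e^{-U(x)}=\E\Bigl[\det(I-\theta B)\exp\Bigl\{-U(x-\theta g)
 +\frac{\theta\ip xg}{w^2}-\frac{\theta^2|g|^2}{2w^2}\Bigr\}\Bigr].
\]
Here $U(x-\theta g)\le U(x)-(\theta-\theta^2/2)|g|^2$. Also,
$0\le B\le I$ implies $\log\det(I-\theta B)\ge\log(1-\theta)\tr B$.
Jensen's inequality now gives \eqref{eq:c}.

To pass to $X$, let $G^{(n)}$ be the criterion on $H_n$. By the
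Poincar\'e inequality and \eqref{eq:grad},
\begin{equation}\label{eq:var}
 \operatorname{Var}U^{(n)}_{w\eps}(w\xi^{(n)})\le2w^2G^{(n)}(w),
\end{equation}
and $G^{(n)}(w)$ is bounded in $n$ by Theorem~\ref{thm:heat}. So
\eqref{eq:approx} and uniform integrability give $G^{(n)}\to G_\eps$,
locally uniformly by convexity. Let $w$ now minimize $G_\eps$, and let
$w_n$ minimize $G^{(n)}(\cdot)+(\cdot-w)^2$. Then $w_n\to w$, and the
derivative of $G^{(n)}$ at $w_n$ tends to zero. The corresponding
$\mu_n$ are bounded by \eqref{eq:a}, and $\mu_n-\tau_n\to0$. Along a
subsequence, we obtain \eqref{eq:a}--\eqref{eq:c} on $X$ with a common
value $\tau=\mu\ge0$.

Now \eqref{eq:a} and \eqref{eq:b} give \eqref{eq:lowerline}. Letting
$c\to\infty$ there excludes $\mu=0$, and taking $c=1$ then gives $w\ge1$.
With $\theta=1-2^{-1/2}$, \eqref{eq:c} implies
$\varphi(\bar\eps/\sqrt2)\le G-\mu/2+(\mu/2)\log2$. With $c=1$,
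\eqref{eq:b} gives $G\le\varphi(\bar\eps)+(w^2-1/2)\mu$. Together these
prove \eqref{eq:upperline}.
\end{proof}

\begin{theorem}\label{thm:scale}
For every $\eps>0$, $v_\eps\le1$. As $\eps\to0$, $v_\eps\to1$ if and
only if $N$ is slowly varying. If $\varphi$ is regularly varying at zero
with index $-\rho<0$, then $\limsup v_\eps<1$.
\end{theorem}

\begin{proof}
The first claim is in Lemma~\ref{lem:stationary}. In its notation, put
$t=\log(1/\eps)$, $\bar t=t-\log w$, $\ell=\frac12\log2$, and
\[
 F(u)=\{\Phi(\bar t+u)-\Phi(\bar t)\}/\mu .
\]
Then $F$ is convex, $F(0)=0$, $F(u)\ge1-w^2e^{-u}$, and
$F(\ell)\le\ell+w^2-1$. For $0<\delta<u\le\ell$, it follows that
\[
 \frac{1-w^2e^{-\delta}}\delta\le\frac{F(u)}u\le1+\frac{w^2-1}\ell .
\]
Along any sequence of radii for which $w\to1$, we thus have $F(u)\to u$
on $[0,\ell]$. Under regular variation,
$F(u)/F(\ell)\to(e^{\rho u}-1)/(e^{\rho\ell}-1)$ as $\eps\to0$ along such
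a sequence. This is a contradiction, which proves the last claim.

Let $\Phi'$ be the right derivative. Since it is monotone, $N$ is slowly
varying exactly when $\Phi'(t+c)/\Phi'(t)\to1$ for one, and hence every,
$c>0$. If $v_\eps\to1$, then convexity gives $F'\to1$ locally uniformly
on $(0,\ell)$, and $\bar t-t\to0$. Thus
$\Phi'(t+2\ell/3)/\Phi'(t+\ell/3)\to1$, so $N$ is slowly varying.

Conversely, slow variation gives
$\varphi(c\eps)-\varphi(\eps)=(-\log c+o(1))\Phi'(t)$ for each $c>0$. Fix
any $w>0$, and put $\tilde g=g_{w\eps}(w\xi)/w$, so that
$\|\xi-\tilde g\|\le\eps$. By \eqref{eq:energy},
\[
 \liminf_{\eps\to0}\frac{\E|\tilde g|^2}{\Phi'(t)}
 \ge\frac2{b^2}\log\frac{m\sqrt{1+b^2}}{m+b}.
\]
The right side tends to one as $m\to\infty$ and then $b\to0$. By
\eqref{eq:grad} and Theorem~\ref{thm:heat},
\[
 \varphi(w\eps)+\frac{w^2}2\E|\tilde g|^2\le G_\eps(w)
 \le\varphi(w\eps e^{-w^2/2}).
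\]
Hence $\{G_\eps(w)-\varphi(\eps)\}/\Phi'(t)\to w^2/2-\log w$. These
functions are convex, and the limit has the unique minimizer $w=1$.
Therefore $v_\eps\to1$.
\end{proof}

For Hilbert norms, the bias can be computed exactly. The calculation
extends the case $v=1$, studied by \citet{Dereich}, to a mismatched
variance.

\begin{theorem}\label{thm:hilbert}
Let $X$ be a Hilbert space, and let the ordered eigenvalues of the
covariance satisfy $c_k\sim ck^{-\kappa}$ with $c>0$ and $\kappa>1$. For
each $v>0$, almost surely and in mean,
\begin{equation}\label{eq:hilbert}
 -\eps^{2/(\kappa-1)}\log\gamma_v(\xi+V_\eps)\to
 C\Bigl\{v^{1/\kappa}\Bigl(1+\frac1{\kappa v}\Bigr)
 \Bigr\}^{\kappa/(\kappa-1)},
\end{equation}
where $C>0$ does not depend on $v$. Consequently,
$v_\eps\to1-1/\kappa$.
\end{theorem}

\begin{proof}
Let $z_k$ be the standardized coordinates of $\xi$, and let
$S=\|\xi-\sqrt v\,\xi'\|^2$ with $\xi'$ an independent copy. Then
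\[
 -2\log\E[e^{-\theta S/2}\mid\xi]
 =\sum_k\log(1+v\theta c_k)
 +\sum_k\frac{\theta c_kz_k^2}{1+v\theta c_k}.
\]
The weights in the second sum are bounded and decrease in $k$, and
their total tends to infinity with $\theta$. By the strong law and
summation by parts, replacing $z_k^2$ by one almost surely leaves the
asymptotics unchanged. Put
\[
 I=\int_0^\infty\log(1+u^{-\kappa})\,du
 =\kappa\int_0^\infty\frac{du}{1+u^\kappa}.
\]
Comparing sums with integrals, the expression above is almost surely
asymptotic to $I(cv\theta)^{1/\kappa}\{1+1/(\kappa v)\}$ as
$\theta\to\infty$.

De Bruijn's Tauberian theorem \citep[Theorem~4.12.9]{BGT} states that,
for $S\ge0$, the relation $-\log\E e^{-\theta S}\sim b\theta^{1/\kappa}$
implies
$-\log\mathrm P(S\le y)\sim C_\kappa b^{\kappa/(\kappa-1)}
y^{-1/(\kappa-1)}$ as $y\to0$. Applied conditionally on $\xi$, it gives
\eqref{eq:hilbert} almost surely. The same calculation at centre zero
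gives $\varphi(\eps)=O(\eps^{-2/(\kappa-1)})$. By Theorem~\ref{thm:heat}
and the limit of \eqref{eq:var}, the left side of \eqref{eq:hilbert} is
then bounded in $L^2$, so it also converges in mean. The limit has the
unique minimizer $v=1-1/\kappa$, and convexity in $w$ gives convergence
of the minimizers.
\end{proof}

This has a consequence for the proposal in \citet{KLH} to give each
state its own Gaussian measure. Take two centred Brownian states with
variances $1$ and $1/2$, the $L^2$ norm, and positive initial and
transition probabilities. The two measures are mutually singular, so
each curve determines its state. However, $\sqrt v\{1+1/(2v)\}$ is
strictly increasing on $[1/2,\infty)$. By \eqref{eq:hilbert} and scaling,
the ratio of the second emission to the first tends to infinity for
curves from either state. Almost surely, for fixed $T$ and all small
$\eps$, the Viterbi algorithm run with the true parameters assigns
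every curve to the second state.

\section{Future Investigations}\label{sec:future}

\subsection{Unrestricted Means}

Theorem~\ref{thm:consistent} lets the Cameron-Martin ball grow with $T$,
but its proof does not allow the ball to be removed. We do not know
whether maximization over all of $H$ has the same threshold, even for
Wiener measure with the supremum norm. The efficient computation of
$U_\eps$ and $g_\eps$ in a given space is also not addressed here.

\subsection{Correcting the Variance}

In the setting of Theorem~\ref{thm:hilbert}, the limiting bias is
removed by dividing the fitted variance by $1-1/\kappa$. For Wiener
measure with the supremum norm, Theorem~\ref{thm:scale} shows that a
correction is needed, but it does not give its value.

\end{document}
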